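# The price of convexity in zone extrapolation for parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zone extrapolation helps the analysis of parametric timed automata (PTAs) terminate, but its result is not convex. The implementation of Arcile and André therefore splits each symbolic state into up to $2^H$ convex polyhedra, where $H$ is the number of clocks. We study how far this factor can be reduced. For bounded PTAs with finitely many extrapolated states, we count the convex polyhedra needed per extrapolated state to cover the reachable states without introducing a false solution. The worst case is $1$ without parameters, $\Theta(H)$ with one, $2^{\Theta(H)}$ with two, and between $2^{H-2}$ and $2^H$ with three or more. The last two lower bounds use automata of size exponential in $H$. In contrast, we give a convex extrapolation that never splits and creates no more states than the non-convex one. It is sound for reachability synthesis, and complete outside finitely many hyperplanes.

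## 1 Introduction

Timed automata (TAs) [AD94] are usually verified by a forward exploration of zones. Extrapolation makes this exploration finite by forgetting clock values above suitable bounds. Parametric timed automata (PTAs) [AHV93] allow unknown constants in guards, and reachability synthesis asks for the values of these constants that make a target reachable. No exact synthesis procedure always terminates, but extrapolation makes termination more frequent.

Arcile and André [AA22] define and implement an extrapolation for PTAs with one bound per clock. Its result is not convex, while their tool stores convex polyhedra. A state over $H$ clocks is therefore split into as many as $2^H$ pieces. They trace the slowdowns in their experiments to this splitting, and name it as a main limitation. Since TAs have convex extrapolations, one may hope for a convex parametric operator, or at least for a much cheaper split. We determine how much can be saved.

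### 1.1 Related works

**Convexity in TAs.** Convex extrapolations go back to [DT98]. Behrmann et al. [BBLP06] refine them with separate lower and upper bounds (LU-bounds), and also define non-convex abstractions. Herbreteau, Srivathsan and Walukiewicz [HSW16] show that inclusion in the non-convex LU-abstraction can be tested two clocks at a time. Our upper bounds start from this idea. Bouyer [Bou04] proves an impossibility result for extrapolation in the presence of diagonal guards. Our automata have no such guards.

**Convexity in PTAs.** The operator of [AA22] extends that of André, Lime and Roux [ALR15, ALR26], who observe that extrapolating separately for each parameter valuation gives a non-convex set. The operator of [BBBC16] splits on parameter constraints. Merging [AMPP22] recombines zones whose union is convex. These works study particular operators. We know of no earlier lower bound on splitting that holds for all of them at once.

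### 1.2 Contributions

An *exact cover* is a finite family of convex polyhedra that contains all reachable states and introduces no false solution. We bound its least size, divided by the number of non-convex extrapolated states. Over bounded PTAs for which that number is finite, the worst case is as follows (Theorem 1).

| Parameters | Lower bound | Upper bound |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $\lceil H/2\rceil$ | $4H+3$ |
| $2$ | $2^{\lfloor (H-1)/2\rfloor}$ | $2^H$ [AA22] |
| $3$ or more | $2^{H-2}$ | $2^H$ [AA22] |

With three parameters, the factor $2^H$ is thus optimal up to a factor of four. The automata for the last two rows have size exponential in $H$.

The lower bounds hold for every exact forward analysis that covers the reachable states by convex polyhedra, whatever extrapolation, widening or merging it uses. They do not concern methods that prune by a simulation test [HSW16], or that restore exactness by a backward computation [DPP26].

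We then show that splitting is needed only for exactness on finitely many hyperplanes. If solutions on these may be missed, one convex zone per state suffices, for any number of parameters (Theorem 2). This operator also works with LU-bounds, whose adaptation to PTAs is proposed as future work in [AA22].

**Outline.** Section 2 gives the definitions and states Theorem 1. Section 3 proves its lower bounds, and Section 4 its new upper bounds. Section 5 presents the convex operator. Section 6 discusses inclusion tests, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Parametric timed automata and zones

A PTA $\mathcal A$ has a set $\mathbb X$ of $H$ clocks, parameters $p=(p_1,\dots,p_K)$, and finitely many locations and edges. Clocks start at $0$ and grow at rate $1$. An edge has a guard and resets some clocks, and a location may have an invariant. Guards and invariants are conjunctions of comparisons $x\bowtie f(p)$, where $f$ is affine with integer coefficients.

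All our PTAs are *bounded*: parameter valuations $v$ range over a closed bounded box $\mathbb D$ with rational endpoints. We fix a target location without outgoing edges. A valuation $v$ is a *solution* if the target is reachable under $v$. We allow real valuations. The results also hold for rational ones, since all our witnesses are rational.

A *polyhedron* is a subset of $\mathbb R_{\ge0}^H\times\mathbb D$ given by finitely many strict or weak linear inequalities with rational coefficients. In particular, it is convex. Checking each inequality gives the **midpoint rule**: if $a$ is in the closure of a polyhedron $P$ and $b\in P$, then $(a+b)/2\in P$.

Let $\mathbb X_0=\mathbb X\cup\{0\}$, where the clock $0$ always has value $0$. A *zone* is a polyhedron given by constraints on the parameters alone and by constraints
$$x-y\lhd f(p),\qquad x,y\in\mathbb X_0,\quad \lhd\in\{<,\le\},$$
where $f$ is affine with integer coefficients. For a set $C$ of pairs $(w,v)$, we write $C(v)=\{w:(w,v)\in C\}$.

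We always list, among the constraints of a zone $Z$, their sums along simple paths. Suppose that $Z(v)$ is nonempty and that $x-y$ is bounded above on it. By the usual shortest-path argument, the *tightest* constraint on $x-y$ valid on $Z(v)$ is then a listed constraint evaluated at $v$.

The successor $\mathsf{Succ}(C,e)$ is obtained from $C$ by taking the edge $e$ and letting time elapse. Successors of zones are zones [HRSV02]. Each path $\pi$ from the initial location therefore defines a zone $Z_\pi$. If it is nonempty, we call it *reachable*.

### 2.2 Extrapolation

Let $L_x,U_x\in\mathbb N$ be at least every value taken on $\mathbb D$ by a lower bound, respectively an upper bound, on $x$ in a guard or invariant. Put $L_0=U_0=0$. Write $w\preceq w'$ if, for every clock $x$,
$$w'(x)<w(x)\Rightarrow w'(x)>L_x\qquad\text{and}\qquad w'(x)>w(x)\Rightarrow w(x)>U_x .$$

**Lemma 1 ([BBLP06]).** *The relation $\preceq$ is a preorder, preserved by resets and delays. If $w\preceq w'$ and $v\in\mathbb D$, every guard or invariant satisfied by $(w,v)$ is satisfied by $(w',v)$.*

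Define $\mathfrak a(C)=\{(w,v): w\preceq w'\text{ for some }w'\in C(v)\}$. We use the same notation for sets of clock valuations. By Lemma 1, if two sets have the same abstraction at $v$, then so do their time elapsings and their successors.

Let $M_x$ be the least natural number that can serve as both $L_x$ and $U_x$. For $L=U=M$, the preorder is an equivalence $\equiv$: each clock either has the same value in both valuations, or exceeds $M_x$ in both. In this case $\mathfrak a$ is the $\vec M$-extrapolation of [AA22, Section 3], which we denote by $\mathsf{Ext}$.

Let $N(\mathcal A)$ be the number of distinct pairs $(\ell,\mathsf{Ext}(Z))$, where $Z$ is a reachable zone at $\ell$. These are the extrapolated states explored in [AA22], before any splitting. Define $N_{LU}(\mathcal A)$ likewise with $\mathfrak a$. If $L,U\le M$, then $N_{LU}(\mathcal A)\le N(\mathcal A)$.

### 2.3 Exact covers

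**Definition 1.** An *exact cover* of $\mathcal A$ is a finite set of pairs $(\ell,P)$, with $P$ a polyhedron, such that:

1. every reachable zone at $\ell$ is contained in the union of the polyhedra at $\ell$;
2. if $(w,v)\in P$ and the target is reachable from $(\ell,w)$ under $v$, then $v$ is a solution.

We denote the least size of an exact cover by $\kappa(\mathcal A)$.

Suppose that a forward analysis stops with polyhedra whose union contains the initial zone and is closed under successors. If the valuations it finds at the target are all solutions, then these polyhedra form an exact cover.

**Example 1.** Let $0\le p\le1$. An edge from $\ell_0$ to $\ell_1$ has guard $x\le1$ and resets $y$. A loop on $\ell_1$ has guard $y\le p$ and resets $y$. An edge from $\ell_1$ to the target has guard $x>1\wedge y=0$. The solutions are $0<p\le1$.

After $k$ loops, the zone is $0\le x-y\le1+kp$. For $k\ge1$, these zones have the same extrapolation. A polyhedron containing all of them contains the points $(x,y,p)=(2,0,1/k)$ and $(1,0,0)$. By the midpoint rule it contains $(3/2,0,0)$, which gives the false solution $p=0$.

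**Definition 2.** The *price of convexity* $\rho(H,K)$ is the supremum of $\kappa(\mathcal A)/N(\mathcal A)$ over the bounded PTAs with at most $H$ clocks, at most $K$ parameters, and $N(\mathcal A)$ finite.

**Theorem 1.** *For every $H\ge3$:*

1. $\rho(H,0)=1$;
2. $\lceil H/2\rceil\le\rho(H,1)\le4H+3$;
3. $2^{\lfloor(H-1)/2\rfloor}\le\rho(H,2)\le2^H$;
4. $2^{H-2}\le\rho(H,K)\le2^H$ *for all $K\ge3$.*

By Lemma 1, a polyhedron inside the abstraction of a reachable zone satisfies condition 2 of Definition 1. The part of $\mathsf{Ext}(Z)$ where exactly a given set of clocks exceed their bounds is a polyhedron. This is the splitting of [AA22], and it gives $\rho(H,K)\le2^H$. An automaton without edges gives $\rho(H,0)\ge1$. The remaining bounds are Propositions 1–4.

## 3 Lower bounds on splitting

### 3.1 From one state to the whole graph

Consider a PTA without invariants, with $N(\mathcal A)$ finite and with no solution. Let $\ell$ be a location whose outgoing edges, called *exits*, all lead to the target. We say that $\ell$ is *$k$-hard* if:

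- all reachable zones at $\ell$ have the same extrapolation;
- at least $k$ polyhedra are needed to cover these zones without meeting the guard of an exit.

**Lemma 2.** *If a PTA with $H$ clocks and $K$ parameters has a $k$-hard location, then $\rho(H,K)\ge k$.*

*Proof.* Append to $\ell$ a chain of $t$ new locations, joined by edges without guards or resets. Give each of them the exits of $\ell$. The bounds $M_x$ do not change. The zones at $\ell$ are closed under time elapsing, so each new location has the same reachable zones as $\ell$.

There is still no solution, so an exact cover must avoid all exit guards. It thus has at least $kt$ members, against $N(\mathcal A)+t$ extrapolated states. Let $t$ tend to infinity. ∎

### 3.2 Three parameters

We reproduce the effect of Example 1 for every subset of $H-2$ clocks, in such a way that extrapolation forgets which subset was chosen.

**Proposition 1.** *For $H\ge3$, $\rho(H,3)\ge2^{H-2}$.*

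*Proof.* Let $n=H-2$. The clocks are $x_1,\dots,x_n,y,z$, and $\mathbb D=[0,1]^3$. Give the subsets $S$ of $\{1,\dots,n\}$ distinct numbers $t_S\in\mathbb N$, and put
$$u_S=(1,t_S,t_S^2),\qquad \lambda_S(p)=t_S^2p_1-2t_Sp_2+p_3,\qquad q_i=\min_{T\not\ni i}\lambda_T .$$
Then $\lambda_T(u_S)=(t_S-t_T)^2$, so $q_i(u_S)\ge1$ for $i\in S$. Choose an integer $B\ge1$ that bounds every $|\lambda_S|$ on $\mathbb D$, and let $M_i=(i+2)B$. An upper-bound guard involving $q_i$ abbreviates a conjunction over the sets $T\not\ni i$.

**The automaton.** The first edge has guard $\bigwedge_S y\le\lambda_S$. From then on, every $\lambda_S$ is nonnegative and $0\le q_i\le B$.

The next $n$ edges reset $x_n,\dots,x_1$, in this order. The last of them has guard $\bigwedge_{i\ge2}x_i\le M_i-2B$. Afterwards, $x=(x_1,\dots,x_n)$ ranges over
$$W=\{x: 0\le x_1\le\dots\le x_n,\ \ x_i-x_1\le M_i-2B\text{ for all }i\}.$$

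The automaton then chooses a set $S$ and follows the edges below. All branches end in the same location $\ell$.

| Edge | Guard | Reset |
|---|---|---|
| $e_1$ | $\bigwedge_{i\in S}x_i\le M_i-2B+q_i$ | $y$ |
| $e_2$ | $\bigwedge_{i\notin S}x_i\le M_i-B+q_i$ | $z$ |
| $e_3$, entering $\ell_S$ | $y\le2B\wedge z\le B$ | $y$ |
| loop on $\ell_S$ | $z\le B\wedge\bigwedge_{i\in S}y\le q_i$ | $y$ |
| from $\ell_S$ to $\ell$ | $y=0$ | $z$ |

For every $T$ and every $i\notin T$, the location $\ell$ has an exit with guard
$$y=0\ \wedge\ y\ge\lambda_T\ \wedge\ x_i>M_i. \tag{1}$$
The extrapolation bound of $x_i$ is thus exactly $M_i$.

**The loops create no new state.** Let $C_{S,k}$ be the set of states on entering $\ell_S$ after $k$ loops. In these states $y=0$. Let $r$ and $s$ denote the times elapsed since $e_1$ and $e_3$. A state is in $C_{S,k}$ exactly when $x\in W$, $z\le B$, and there are $r,s$, with $s=0$ if $k=0$, such that
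$$
\begin{gathered}
0\le s\le z\le r\le x_1,\qquad r-s\le2B,\\
s\le kq_i\ \text{ and }\ x_i-r\le M_i-2B+q_i\quad(i\in S),\\
x_i-z\le M_i-B+q_i\quad(i\notin S).
\end{gathered}\tag{2}
$$
In particular, $C_{S,0}\subseteq C_{S,k}$. Moreover, (2) gives $x_i\le M_i+(k+1)q_i$ for $i\in S$, and $x_i\le M_i+q_i$ for $i\notin S$.

Take a state of $C_{S,k}$ and replace each $x_i$ by $x_i'=\min(x_i,M_i+q_i)$. A coordinate changes only if $i\in S$ and $q_i>0$. Both values then exceed $M_i$, so the new state is equivalent to the old one.

We check that $x'\in W$. The order is preserved, since $M_i+q_i$ is nondecreasing in $i$. If $x_1'=x_1$, the bounds on $x_i'-x_1'$ are inherited. Otherwise they follow from $x_1'\ge3B$ and $x_i'\le M_i+B$.

The new state satisfies (2) with $s=0$ and $r=\min(x_1',2B)$, so it lies in $C_{S,0}$. Hence $\mathsf{Ext}(C_{S,k})=\mathsf{Ext}(C_{S,0})$, and $\ell_S$ carries a single extrapolated state. The automaton has no other cycles, so $N(\mathcal A)$ is finite.

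**All branches give the same state at $\ell$.** Without loops, the states on entering $\ell$ are exactly those with
$$x\in W,\qquad x_i\le M_i+q_i\text{ for all }i,\qquad y=z=0. \tag{3}$$
These conditions are necessary by the bounds above. They are sufficient, as one sees by taking $s=0$, $z=\min(x_1,B)$ and $r=\min(x_1,2B)$ in (2). Since (3) does not depend on $S$, all zones at $\ell$ have the same extrapolation.

In (1), the condition $y=0$ forbids any delay at $\ell$. Then $y\ge\lambda_T$ forces $q_i=0$, so (3) gives $x_i\le M_i$. No exit is therefore enabled after a path without loops. By Lemma 1, the same holds after every path, and there is no solution.

**Covering needs $2^n$ polyhedra.** Let $a_S(\varepsilon)$ be the point with
$$p=\varepsilon u_S,\qquad y=z=0,\qquad x_i=M_i+B\ \ (i\in S),\qquad x_i=M_i\ \ (i\notin S).$$
For small $\varepsilon>0$ it is reachable at $\ell$. Indeed $x\in W$, and (2) holds with $s=z=B$, $r=3B$ and $k\ge B/\varepsilon$.

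In a finite cover, some polyhedron $P_S$ contains $a_S(1/m)$ for infinitely many integers $m$. Its closure contains $a_S(0)$.

Suppose that $P_S=P_T$ with $S\ne T$, say with $i\in S\setminus T$. This polyhedron contains the midpoint of $a_S(0)$ and some $a_T(\varepsilon)$. At that point $y=0$, $\lambda_T=0$ and $x_i=M_i+B/2$, so (1) holds. In a cover avoiding the exits, the $2^n$ polyhedra $P_S$ are therefore distinct. Thus $\ell$ is $2^n$-hard, and Lemma 2 applies. ∎

### 3.3 One and two parameters

For fewer parameters we use another obstruction, which needs no loop. It appears when two clocks cross their bounds simultaneously, in opposite directions, as the parameters vary.

Let $h_1,\dots,h_n$ be functions of $p$. Each is the maximum of finitely many affine functions with integer coefficients, called its *pieces*. We say that two valuations $v,v'$ are *separated* if, possibly after exchanging them, some $h_j$ has a piece $f$ with
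$$h_j(v)=f(v)>0>f(v')=h_j(v').$$

**Lemma 3.** *Suppose that $\mathbb D$ contains $k$ pairwise separated valuations at which no $h_j$ vanishes. Then some acyclic PTA with $2n+1$ clocks and domain $\mathbb D$ has a $k$-hard location.*

*Proof.* The clocks are $z$ and $x_j,y_j$ for $1\le j\le n$. Choose an integer $B\ge1$ that bounds the absolute value of every piece on $\mathbb D$. Put $Y_j=10jB$ and $X_j=Y_j+4B$.

**The automaton.** For $j=n,\dots,1$, one edge resets $x_j$, and then one of two parallel edges resets $y_j$. These two edges have guards $x_j\le4B-c_jh_j$, for $c_j=2$ and $c_j=3$. Next, an edge with guard $\bigwedge_j y_j\ge Y_j-B+h_j$ resets $z$. Each of these guards abbreviates a conjunction over pieces.

Finally, an edge with guard $z\ge B$ enters $\ell$. For each piece $f$ of each $h_j$, there is an exit with guard
$$y_j\le Y_j\ \wedge\ x_j>X_j\ \wedge\ z\le B+f. \tag{4}$$
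The extrapolation bounds of $x_j$ and $y_j$ are $X_j$ and $Y_j$.

The choices $c\in\{2,3\}^n$ give the following zone $Z_c$ at $\ell$:
$$
\begin{gathered}
B\le z\le y_1\le x_1\le\dots\le y_n\le x_n,\\
y_j-z\ge Y_j-B+h_j,\qquad x_j-y_j\le4B-c_jh_j .
\end{gathered}
$$
In $Z_c$, the last conjunct of (4) forces $h_j\ge f\ge0$. The first then gives $x_j\le X_j$, contradicting the second. So there is no solution.

**The zones have the same extrapolation.** Take a point of $Z_c$ and another vector $c'$. Note that $y_j\ge Y_j+h_j$. For each $j$, proceed as follows.

- If $h_j>0$, then $y_j>Y_j$. Raise $y_j$ to $x_j$.
- If $h_j<0$, replace $x_j$ by $\min(x_j,\,y_j+4B-c_j'h_j)$. The second term is at least $X_j+(1-c_j')h_j>X_j$.
- If $h_j=0$, change nothing.

These changes preserve the order of the clocks, and they give an equivalent point of $Z_{c'}$.

**Covering needs $k$ polyhedra.** For each given valuation $v$, let $a_v$ be the point with $p=v$, $z=B$, $y_j=Y_j+h_j(v)$ and
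$$x_j=\begin{cases}X_j-h_j(v)&\text{if }h_j(v)>0,\\ X_j-2h_j(v)&\text{if }h_j(v)<0.\end{cases}$$
It lies in $Z_c$, where $c_j=2$ in the first case and $c_j=3$ in the second.

Let $v,v'$ be separated by a piece $f$ of $h_j$. Choose $\theta\in(0,1)$ with $\theta f(v)+(1-\theta)f(v')=0$. At the point $\theta a_v+(1-\theta)a_{v'}$ we have $f=0$, $z=B$, $y_j=Y_j$ and
$$x_j=X_j-\theta f(v)-2(1-\theta)f(v')=X_j+\theta f(v)>X_j .$$
This point satisfies (4). A convex set avoiding the exits thus contains at most one of the points $a_v$. ∎

**Proposition 2.** *For $H\ge3$, $\rho(H,1)\ge\lceil H/2\rceil$ and $\rho(H,2)\ge2^{\lfloor(H-1)/2\rfloor}$.*

*Proof.* Let $n=\lfloor(H-1)/2\rfloor$. We apply Lemmas 2 and 3, with a box $\mathbb D$ containing the valuations below.

With one parameter, take $h_j=2p-2j+1$. The valuations $0,\dots,n$ are pairwise separated, and $n+1=\lceil H/2\rceil$.

With two parameters, we use an arrangement in the spirit of convex Venn diagrams [Grü75]. Take the $2^n$ valuations $(t,t^2)$, with $t$ odd and $0<t<2^{n+1}$. Let
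$$h_j=\max_c\ (4^j-c^2+2cp_1-p_2),$$
where $c$ ranges over the multiples of $2^{j+2}$ in $[0,2^{n+1}]$. At $(t,t^2)$, the piece indexed by $c$ equals $4^j-(t-c)^2$. This number is odd, hence nonzero, and it is largest for the $c$ nearest to $t$.

Given $t<t'$, let $b$ be an integer between them divisible by the largest possible power of two, say $2^j$. Then $1\le j\le n$ and
$$b-2^j<t<b<t'<b+2^j .$$
One of $b\pm2^j$ is a multiple $c$ of $2^{j+2}$. It lies in $[0,2^{n+1}]$ and is the nearest such multiple to both $t$ and $t'$. Its piece changes sign at $b$, so it separates the two valuations. ∎

**Remark 1.** With $n$ parameters, one can take $h_j=p_j$ and the valuations $\{-1,1\}^n$. Lemma 3 then gives a $2^n$-hard location in an acyclic automaton with only $O(n)$ edges.

## 4 Upper bounds for at most one parameter

The results of this section and the next hold for arbitrary bounds $L,U$. Theorem 1 uses the case $L=U=M$.

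### 4.1 No parameter

Let $D$ be a nonempty set of the form $Z(v)$. Write its tightest constraints as $x-y\lhd_{xy}d_{xy}$, for distinct $x,y\in\mathbb X_0$, with $d_{xy}=\infty$ if there is none. We say that the pair $(x,y)$ *blocks* $w$ if
$$w(y)\le\min(U_y,\ L_x-d_{xy})\qquad\text{and}\qquad w\text{ violates }x-y\lhd_{xy}d_{xy}.$$
The next lemma is a form of the two-clock criterion of [HSW16].

**Lemma 4.** *A clock valuation $w$ lies outside $\mathfrak a(D)$ if and only if some pair blocks it.*

*Proof.* The valuations $w'$ with $w\preceq w'$ form a box. Its lower bound on $x$ is $w'(x)\ge w(x)$ if $w(x)\le L_x$, and $w'(x)>L_x$ otherwise. Its upper bound on $y$ is $w'(y)\le w(y)$ if $w(y)\le U_y$, and there is none otherwise.

The box misses $D$ exactly when their constraints contain a contradictory simple cycle. Such a cycle visits $0$ at most once, so it uses at most one lower and one upper bound of the box. The rest of the cycle can be replaced by a single tightest constraint of $D$. Thus the box misses $D$ exactly when some constraint $x-y\lhd_{xy}d_{xy}$ fails on the whole box.

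This requires $w(y)\le U_y$. If $w(x)\le L_x$, it then means that $w$ violates the constraint, which implies $w(y)\le L_x-d_{xy}$. If $w(x)>L_x$, it means that $w(y)\le L_x-d_{xy}$, which implies that $w$ violates the constraint. ∎

Call a clock $y$ *live* if $D$ has a point with $y\le U_y$. Call a pair $(x,y)$ with $x\ne0$ *visible* if $D$ has a point with $y\le\min(U_y,L_x-d_{xy})$. Let $D^*$ be the conjunction of:

- the tightest lower bound of each live clock;
- the constraint $y>U_y$ for each other clock;
- the tightest constraint of each visible pair.

This is a variant of the operator $\mathit{Extra}^+_{LU}$ of [BBLP06]. We need the fact that it depends only on $\mathfrak a(D)$.

**Lemma 5.** *We have $D\subseteq D^*\subseteq\mathfrak a(D)$. If $\mathfrak a(D)=\mathfrak a(D')$, then $D$ and $D'$ have the same live clocks, with the same tightest lower bounds, and the same visible pairs, with the same tightest constraints.*

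*Proof.* Clearly $D\subseteq D^*$. Suppose that $w$ satisfies the first two groups of constraints and is blocked by $(x,y)$. Since $w(y)\le U_y$, either $y=0$, or $y$ is live and $w$ satisfies its tightest lower bound. In both cases $x\ne0$, and $D$ has a point with $y\le w(y)$. Hence $(x,y)$ is visible, and $w\notin D^*$. By Lemma 4, $D^*\subseteq\mathfrak a(D)$.

Now let $\mathfrak a(D)=\mathfrak a(D')$. If $w\preceq w'$ and $w(y)\le U_y$, then $w'(y)\le w(y)$. So for each $s\le U_y$, the set $D$ has a point with $y\le s$ if and only if $D'$ has one. This proves the claim on live clocks.

Let $(x,y)$ be visible in $D$. Then $D'$ has a point $u$ with $u(y)\le\min(U_y,L_x-d_{xy})$. Suppose that some $w\in D'$ violates $x-y\lhd_{xy}d_{xy}$.

We may assume $w(y)\le u(y)$. Otherwise, put $t=w(y)-u(y)$ and replace $w$ by the coordinatewise maximum of $w-t$ and $u$, taken over $\mathbb X_0$. Uniform translations and coordinatewise maxima preserve difference constraints, and the coordinate $0$ remains $0$. The new point is therefore in $D'$. It has $y=u(y)$ and still violates the constraint.

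By Lemma 4, $w\notin\mathfrak a(D)$, which contradicts $D'\subseteq\mathfrak a(D)$. So $D'$ satisfies the constraint. It follows that the pair is visible in $D'$, and by symmetry the two tightest constraints coincide. ∎

**Proposition 3.** *$\rho(H,0)\le1$.*

*Proof.* By Lemma 5, the sets $D^*$ of the reachable zones form an exact cover with one member per extrapolated state. ∎

### 4.2 One parameter

With one parameter, the visibility of a pair may change arbitrarily many times. It turns out to be enough to split where the liveness of a clock changes.

**Proposition 4.** *Let $\mathcal Z$ be a family of one-parameter zones over $H$ clocks, all with the same abstraction $E$. Then $\bigcup\mathcal Z$ is covered by at most $4H+3$ polyhedra contained in $E$. Consequently, $\rho(H,1)\le4H+3$.*

*Proof.* Fix $Z_0\in\mathcal Z$. All the zones project onto the same interval $J$ of parameter values. By Lemma 5, at each $v\in J$ they agree on live clocks, visible pairs and the associated tightest constraints.

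By convexity, each clock is live on an interval. The endpoints of these intervals and of $J$ cut $J$ into at most $2H+2$ points and $2H+1$ open intervals. At each such point $v$, take the polyhedron $Z_0(v)^*\times\{v\}$.

For an open interval $I$, we build one polyhedron $P_I$. Start with the constraint $p\in I$. Add the lower bounds listed in $Z_0$ for each clock that is live on $I$, and $y>U_y$ for each other clock. These constraints hold on all zones of $\mathcal Z$ over $I$. As in the proof of Lemma 5, a point satisfying them can only be blocked by a visible pair.

Fix a pair $(x,y)$, and let $V\subseteq I$ be the set where it is visible. This is a finite union of points and intervals. For each $v\in V$, we add an inequality that holds on all zones of $\mathcal Z$ over $I$ and excludes the remaining points that $(x,y)$ blocks at $v$.

**Case 1: $v$ is not isolated in $V$.** Suppose that $V$ contains an open interval immediately to the left of $v$; the other side is symmetric. Shrink it so that a single constraint $x-y\lhd f(p)$ of $Z_0$ is tightest throughout it. This constraint is tightest there for every $Z\in\mathcal Z$. Since $Z$ lists finitely many constraints, it lists this one. If the constraint is also tightest at $v$, we add it.

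Otherwise, by continuity, $\lhd$ is $\le$ and the tightest constraint at $v$ is $x-y<f(v)$. Each $Z$ then lists a constraint $x-y<f_Z(p)$, with $f_Z(v)=f(v)$ and $f_Z>f$ to the left of $v$. Slopes are integers, so $f_Z(p)=f(p)-k(p-v)$ for an integer $k\ge1$. Combining the two constraints with weights $1-1/k$ and $1/k$ gives
$$x-y<f(p)-(p-v).$$
This inequality does not depend on $Z$ and is tightest at $v$. We add it.

**Case 2: $v$ is isolated in $V$.** Let $m(p)$ be the infimum of $y$. On $I$, this is a convex piecewise affine function, common to all the zones. Let $m_-$ and $m_+$ be its affine pieces to the left and to the right of $v$.

For $Z\in\mathcal Z$, take a listed constraint $x-y\lhd f_Z(p)$ that is tightest at $v$. The sign $\lhd$ does not depend on $Z$. Visibility at $v$ gives $m(v)\le L_x-f_Z(v)$. Invisibility at the nearby points gives $m\ge L_x-f_Z$ there.

So $L_x-f_Z$ is a supporting line of $m$ at $v$, and hence a convex combination of $m_-$ and $m_+$. Both $y-m_-(p)$ and $y-m_+(p)$ are nonnegative on $Z$ over $I$. It follows that $Z$ satisfies, over $I$,
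$$x-L_x\ \lhd\ \bigl(y-m_-(p)\bigr)+\bigl(y-m_+(p)\bigr). \tag{5}$$
We add (5). A blocked point at $v$ with $y\ge m(v)$ has $y=m(v)=L_x-f_Z(v)$ and violates $x\lhd L_x$. It therefore violates (5).

Only finitely many inequalities are added. Each is a constraint of $Z_0$, or comes from a point where the tightest constraint changes, or comes from an isolated point of $V$. Thus $P_I$ is a polyhedron containing every zone of $\mathcal Z$ over $I$. By Lemma 4, $P_I\subseteq E$.

Applying this to the reachable zones of each extrapolated state gives the bound on $\rho(H,1)$. ∎

This completes the proof of Theorem 1. We do not claim that the cover of Proposition 4 is closed under successors.

## 5 A convex extrapolation for almost all valuations

In Section 3, the false solutions lay on the hyperplanes $\lambda_T=0$ and $f=0$. We now show that splitting is never needed away from finitely many hyperplanes.

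**Theorem 2.** *For all bounds $L,U$, there is a computable operator $\mathsf G$ from zones to zones with the following property. Let $\mathcal A$ be a bounded PTA with these bounds and with $N_{LU}(\mathcal A)$ finite. Explore $\mathcal A$ forward, applying $\mathsf G$ to the initial zone and to each successor, and identifying equal states. Then:*

1. *at most $N_{LU}(\mathcal A)$ nonempty states are created;*
2. *every valuation found at the target is a solution;*
3. *all other solutions lie in a computable finite union of hyperplanes.*

Below, "almost all" means outside finitely many hyperplanes. Write $Z\approx Z'$ if $\mathfrak a(Z(v))=\mathfrak a(Z'(v))$ for almost all $v$. Let $O(Z)$ be the interior of the projection of $Z$ onto the parameters. It depends only on the $\approx$-class of $Z$. We first construct the operator.

**Lemma 6.** *One can compute a zone $\mathsf G(Z)$ that depends only on the $\approx$-class of $Z$, projects into $O(Z)$, and satisfies*
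$$Z(v)\subseteq\mathsf G(Z)(v)\subseteq\mathfrak a(Z(v))\qquad\text{for almost all }v .$$

*Proof.* Let $O=O(Z)$. If $O$ is empty, let $\mathsf G(Z)$ be empty. Otherwise, let $Q_y$ be the convex set of valuations in $O$ at which the clock $y$ is live. We define $\mathsf G(Z)$ by $p\in O$ and three groups of constraints.

(a) Keep each listed constraint that, on some nonempty open set of valuations, is the tightest lower bound of a live clock or the tightest constraint of a visible pair.

(b) If $Q_y$ has empty interior, add $y>U_y$.

(c) If $Q_y$ has nonempty interior, consider each facet of its closure that meets $O$. Write the facet inequality as $\eta(p)\le0$, where $\eta$ is affine with coprime integer coefficients.

By continuity, the infimum of $y$ equals $U_y$ on this facet within $O$. Near a generic point of the facet, it is therefore $U_y+c\eta$ on the inner side and $U_y+c'\eta$ on the outer side. Here $c,c'$ are integers with $0\le c\le c'$. Moreover $c'\ge1$: otherwise the same constraint would be tightest on both sides, and $y$ would be live on both. Add
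$$y\ge U_y+\max(c,1)\,\eta(p).$$
This inequality holds on $Z$, because $c\le\max(c,1)\le c'$.

By Lemma 5, the constraints in (a), the interiors of the sets $Q_y$ and the inner coefficients $c$ depend only on the $\approx$-class of $Z$. All of them can be computed by quantifier elimination in linear arithmetic.

The constraints in (a) and (c) hold on $Z$, and those in (b) hold on $Z(v)$ for almost all $v$. This gives the first inclusion.

For almost all $v\in O$, the live clocks, visible pairs and tightest listed constraints are constant near $v$. Group (a) then contains the constraints of $Z(v)^*$ for live clocks and visible pairs.

Let $y$ be a clock that is not live near $v$. Either (b) applies, or we can join an interior point of $Q_y$ to $v$ by a segment within $O$. This segment leaves the closure of $Q_y$ through a facet with $\eta(v)>0$, so (c) forces $y>U_y$. Hence $\mathsf G(Z)(v)\subseteq Z(v)^*\subseteq\mathfrak a(Z(v))$. ∎

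*Proof of Theorem 2.* By Lemma 6, $\mathsf G(Z)\approx Z$. By Lemma 1, successors preserve $\approx$. Hence
$$\mathsf G\bigl(\mathsf{Succ}(\mathsf G(Z),e)\bigr)=\mathsf G\bigl(\mathsf{Succ}(Z,e)\bigr).$$
By induction, the zone computed along a path $\pi$ is $\mathsf G(Z_\pi)$. It is determined by $\mathfrak a(Z_\pi)$, which proves item 1. Its projection lies in that of $Z_\pi$, which proves item 2.

The exploration applies $\mathsf G$ to finitely many zones $C$. For each of them, consider the valuations at which $C$ and $\mathsf G(C)$ have different abstractions. This set is definable in linear arithmetic and has empty interior, so it lies in a computable finite union of hyperplanes. At any valuation outside all these hyperplanes, induction on $\pi$ shows that the computed zone has the same abstraction as $Z_\pi$. This proves item 3. ∎

With one parameter, the hyperplanes are points. Checking the corresponding TAs then completes an exact synthesis.

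**Example 2.** In Example 1, with $L=U=M$, the operator sends every zone with $k\ge1$ to $0\le y\le x\wedge 0<p<1$. The exploration returns $0<p<1$ and misses only the solution $p=1$.

## 6 Beyond equality of states

As in Algorithm 1 of [AA22], we have identified states only when their extrapolations are equal. For reachability, one may also discard a zone that is included in the extrapolation of a stored one. The upper bounds of Section 4 do not extend to this smaller count.

**Example 3.** Take clocks $x_i,y_i$ and constants $M_i=3^{n-i+1}$, for $1\le i\le n$. There are two ways from $\ell_{i-1}$ to $\ell_i$. The first resets $x_i$ and $y_i$ together. The second resets only $y_i$, and waits in an intermediate location until $y_i>M_i$. The exits from $\ell_n$ have guards $y_i\le M_i\wedge x_i>M_i$, and are never enabled.

The zone produced by the second way lies in the extrapolation of the zone produced by the first, as one sees by lowering $x_i$ to $y_i$. A breadth-first search with the inclusion test thus keeps $2n+1$ states.

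Now fix a set $S$ of indices. Wait one time unit, and then take the second way exactly for $i\in S$, waiting $M_i+1$ each time. The final point has $x_i>y_i>M_i$ for $i\in S$, and $x_i=y_i<M_i$ otherwise. The segment between the points of two different sets meets an exit guard. Every exact cover therefore has at least $2^n$ members.

## 7 Conclusion and perspectives

### 7.1 Conclusion

For exact covers by convex polyhedra, the factor $2^H$ of [AA22] can be removed without parameters and made linear with one. It remains exponential with two parameters, and it is optimal up to a factor of four with three. If solutions on finitely many hyperplanes may be missed, one convex zone per extrapolated state suffices for every bounded PTA with finitely many such states.

### 7.2 Future works

Three questions remain open:

1. What is the base of the exponential for two parameters? It lies between $\sqrt2$ and $2$.
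2. Can the linear bound for one parameter be attained by a cover closed under successors?
3. Can $\kappa(\mathcal A)$ be superpolynomial in $N(\mathcal A)$ and the size of $\mathcal A$ together?

We have not implemented $\mathsf G$. Theorem 2 bounds the number of states but not the cost of computing each one, so its practical benefit remains to be measured.
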